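# The Bayesian star paradox holds for every prior on resolved phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference is statistically consistent when the data come from a resolved tree. When they come from an unresolved tree, the posterior can strongly support a clade that does not exist. This 'star paradox' has been proved for priors that behave regularly near zero edge lengths. We show that no fixed prior of full support on resolved trees avoids it. For any number of taxa, and a dense set of trees with one unresolved vertex, the posterior probability of some false clade almost surely comes arbitrarily close to 1 infinitely often. Consequently, for every such prior, there are *resolved* trees on which a wrong tree is almost certain to receive overwhelming support at some sequence length. The position changes once the prior may include degenerate trees. For any model of gene trees or species trees there is then a consistent prior under which, whatever the branch lengths, the expected number of false clades that ever exceed 95% support is at most 1/19 of the number of true clades, plus an arbitrarily small term. For bounded branch lengths we give an explicit prior with a stronger guarantee.

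*Keywords:* Bayesian phylogenetics, star paradox, clade support, polytomy, statistical consistency

## 1. Introduction

Posterior probabilities are a standard measure of support for clades. Steel (2013) proved that, under mild conditions on the prior, Bayesian inference identifies a resolved generating tree as the sequence length grows. He left open what happens on unresolved trees, where his separation condition fails. The question also matters for resolved trees, since a very short edge cannot be told from a missing one until the sequences are very long.

On a star tree, simulations showed that one resolution often receives high support (Lewis et al., 2005; Yang and Rannala, 2005). Steel and Matsen (2007) proved that this persists for long sequences, for three taxa and smooth priors. Falconnet (2010) extended their theorem to priors whose distribution function has a suitable expansion in powers of the edge length. Susko (2008, 2015) derived limiting distributions for regular priors and more taxa. He also analysed the attraction between long branches, which Kolaczkowski and Thornton (2009) attributed to the integration over branch lengths.

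The proposed remedies mostly change the prior. One can favour short interior edges (Yang and Rannala, 2005), let the prior depend on the sequence length (Yang, 2007), or give weight to unresolved trees (Lewis et al., 2005). Two questions remain. Can some fixed prior on resolved trees, however irregular, prevent false clades from receiving strong support? If not, can any fixed prior do so uniformly in the branch lengths?

Our main result (Theorem 1) answers the first question negatively. It assumes nothing about the prior beyond its support, and so it covers every prior in Steel's consistency theorem. Theorems 3 and 4 answer the second question positively.

The proof of Theorem 1 cannot rely on asymptotic expansions of the marginal likelihood, since a general prior has none. We instead stop the posterior at the moment it becomes confident. Theorem 3 uses a fixed-point idea that Müller and Norets (2016) applied to credible sets at one sample size, and which also underlies the neutral measures of Levin (1976). The prior in Theorem 4 is 'non-local' in the sense of Johnson and Rossell (2010).

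## 2. A general result

We observe an i.i.d. sequence $u_1,u_2,\ldots$ in a finite set $U$, with distribution $p_\theta$. The parameter $\theta$ has a discrete part, lying in a finite set $A$, and a continuous part, lying in an open subset of a Euclidean space. Each $p_\theta(u)$ is continuous in $\theta$ and positive. A *prior* $\Pi$ is any Borel probability measure on the parameters, and $\Pi_k$ is the posterior after $k$ observations. We write $\hat p_k$ for the empirical distribution, $d$ for the $L_1$ metric and $\mathrm{KL}$ for Kullback–Leibler divergence.

Suppose that three elements $1,2,3$ of $A$ meet along a common boundary. Their parameters have the form $\theta=(i,y,s)$, where $y$ lies in an open set $Y\subseteq\mathbb R^m$ and $s>0$. All small values of $s$ are allowed, locally uniformly in $y$. We assume the following for each $y\in Y$.

- **(S1)** The distribution $p_{(i,y,s)}$ is smooth in $(y,s)$ up to $s=0$. There it equals a strictly positive distribution $p_y$ that does not depend on $i$.
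- **(S2)** If $p_{\theta_l}\to p_y$, then eventually $\theta_l=(i_l,y_l,s_l)$, and $(y_l,s_l)\to(y,0)$. Moreover, near $(y,0)$ we have $|y'-y''|\le C\,d(p_{(i,y',s')},p_{(j,y'',s'')})$ for some constant $C$.
- **(S3)** There are smooth functions $g_1,g_2,g_3$ on a neighbourhood of $p_y$ in the probability simplex such that $g_i(p_{(j,y',s)})$ equals $s$ if $j=i$, and $-s/2$ otherwise.
- **(S4)** For every $\epsilon>0$, the set $\{(i,y',s):|y'-y|<\epsilon,\ s<\epsilon\}$ has positive prior probability.

In phylogenetics, $A$ is the set of binary trees on $n$ taxa, either unrooted ($n\ge4$) or rooted with a molecular clock ($n\ge3$), and $U$ is the set of site patterns. Sites evolve under an irreducible time-reversible rate matrix $Q$, normalized to unit rate, which may be fixed or be a free parameter as in the GTR model. Take any tree with a single unresolved vertex that has three resolutions $1,2,3$. Then $y$ lists its edge lengths (or vertex heights) and the free parameters of $Q$, while $s$ is the length of the resolving edge.

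Condition (S1) is clear, and (S4) holds for any prior of full support. For the other two, let $\Delta_{ab}$ be the length of the path between taxa $a$ and $b$. The transition matrix between these taxa has principal logarithm $\Delta_{ab}Q$. Hence $Q$ and the $\Delta_{ab}$ are given by smooth functions of the distribution near $p_y$. The length of the edge inducing a split $X|X'$, taken to be zero if there is no such edge, is

$$\max\Big\{0,\ \tfrac12\min_{a,a'\in X;\ b,b'\in X'}(\Delta_{ab}+\Delta_{a'b'}-\Delta_{aa'}-\Delta_{bb'})\Big\}\tag{1}$$

(Buneman, 1971). Under a clock, the common ancestor of $a$ and $b$ has height $\Delta_{ab}/2$. These facts give (S2).

For (S3), choose one taxon from each subtree at the unresolved vertex (from each descendant subtree, in the rooted case). For the resolution $ab|ce$, or $ab|c$ in the rooted case, take respectively

$$g=\tfrac14(\Delta_{ac}+\Delta_{be}+\Delta_{ae}+\Delta_{bc})-\tfrac12(\Delta_{ab}+\Delta_{ce}),\qquad g=\tfrac14(\Delta_{ac}+\Delta_{bc})-\tfrac12\Delta_{ab}.$$

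Write $\mathbb P_\theta$ and $\mathbb P_y$ for sampling from $p_\theta$ and $p_y$. A subset of $Y$ is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a set is dense.

**Theorem 1.** *Suppose that (S1)–(S4) hold. For each $y$ in a residual subset of $Y$, there is an $i\in\{1,2,3\}$ with the following properties.*

*(a) $\limsup_{k\to\infty}\Pi_k(i)=1$ with $\mathbb P_y$-probability 1.*

*(b) For every $\epsilon>0$, every $K$, every $j\in\{1,2,3\}\setminus\{i\}$ and all sufficiently small $s>0$,*
$$\mathbb P_{(j,y,s)}\big(\Pi_k(i)>1-\epsilon\text{ for some }k\ge K\big)>1-\epsilon.$$

*Proof.* Fix $c\in(0,\frac13)$ and a closed ball $N\subset Y$, small enough that the local statements in (S1)–(S3) hold uniformly for $y\in N$ and small $s$. In this region all pattern probabilities are at least some $p_{\min}>0$. The letter $C$ denotes constants that depend only on the model and $N$.

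Let $E_K$ be the event that $\Pi_k(i)>1-c$ for some $i\in\{1,2,3\}$ and some $k\ge K$. Suppose that, for some open ball $V\subset N$ and some $K_0$,

$$\mathbb P_y(E_{K_0})\le\eta\quad\text{for all }y\in V.\tag{2}$$

We will reach a contradiction when $\eta$ is below a positive value that does not depend on $V$ or $K_0$. The first step is to show that (2) forces the prior to have substantial mass near some unresolved tree. This is the content of the following lemma, which is proved in the Appendix.

**Lemma 2.** *There are constants $M,\eta_1>0$, depending only on the model, $N$ and $c$, with the following property. If (2) holds with $\eta<\eta_1$, then $V$ contains a point $y_\infty$ for which*
$$\rho^{-M}\,\Pi\{\theta:d(p_\theta,p_{y_\infty})\le\rho\}\to\infty\quad\text{as }\rho\to0.$$

### 2.1. Two inequalities

For sampling from any distribution $p$, the maximal form of Hoeffding's inequality, applied to each subset of $U$, gives

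$$\mathbb P\big(d(\hat p_k,p)\ge x\text{ for some }k\ge K\big)\le2^{|U|}e^{-Kx^2/2}.\tag{3}$$

Next, let $\theta=(i,y,s)$ with $y\in N$ and $s$ small. The $\chi^2$ divergence of $p_\theta$ from $p_y$ is at most $Cs^2$. By the Cauchy–Schwarz inequality, any event $F$ determined by the first $k$ observations therefore satisfies

$$\mathbb P_\theta(F)\le e^{Cks^2}\,\mathbb P_y(F)^{1/2}.\tag{4}$$

### 2.2. Choosing a scale

Put $\|\theta\|=d(p_\theta,p_{y_\infty})$. For $\rho=2^{-l}$, let $B_L=\{\theta:\|\theta\|\le L\rho\}$, $a=\Pi(B_1)$ and $K=\rho^{-2}$. The quantity in Lemma 2 reaches a new maximum for infinitely many $l$. Thus there are arbitrarily small $\rho$ for which

$$\Pi(B_L)\le L^Ma\quad\text{for }L=1,2,4,\ldots\tag{5}$$

We will choose a power of two $L\ge4$, then a constant $R$, and then $\eta$, all independently of $V$, $K_0$ and $\rho$. Finally we take $\rho$, satisfying (5), so small that $K\ge K_0$ and that every element of $B_L$ has the form $(i,y,s)$ with $y\in V$ and $s$ small. On $B_L$ we have $s\le C\|\theta\|$, by (S3).

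From now on, $\mathbb P$ denotes the joint law under which $\theta$ is drawn from $\Pi$ and the data from $p_\theta$. For a stopping time $\sigma$, on the event $\sigma<\infty$, let $\theta'$ be a fresh draw from $\Pi_\sigma$. Given the data up to time $\sigma$, the parameters $\theta$ and $\theta'$ are independent and both have law $\Pi_\sigma$. In particular, they have the same joint law with these data.

Let $\sigma$ be the first $k\ge K$ with $\Pi_k(B_L)<1-c/2$. If $\theta\in B_1$ and $\theta'\notin B_L$, then either $d(\hat p_\sigma,p_\theta)\ge L\rho/4$ or $d(\hat p_\sigma,p_{\theta'})\ge\|\theta'\|/2$. So (3) and (5) give

$$\frac c2\,\mathbb P(\theta\in B_1,\ \sigma<\infty)\le2^{|U|}a\Big(e^{-L^2/32}+\sum_{l\ge0}(2^{l+1}L)^Me^{-4^lL^2/8}\Big).$$

We choose $L$ large enough that

$$\mathbb P(\theta\in B_1,\ \sigma<\infty)\le a/4.\tag{6}$$

### 2.3. Lower bound: stopping when the posterior becomes confident

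Let $G_{i,k}=\{(i,y,s):s\sqrt k\ge R\}$. Let $\tau$ be the first $k\ge K$ at which $\Pi_k(G_{i,k})>1-c$ for some $i$, and call this index $I$.

On $\{\theta\in B_1\}$ the time $\tau$ is almost surely finite. Indeed, such a $\theta$ lies in some $B_1\cap G_{i,k_1}$. By (S3), membership of this set is determined by $p_\theta=\lim\hat p_k$. Its posterior probability therefore tends to 1, by Lévy's zero–one law, and it is contained in $G_{i,k}$ for all $k\ge k_1$.

For $\theta\in B_1$ we have $Ks^2\le C$, so (2) and (4) give $\mathbb P_\theta(\tau=K)\le C\sqrt\eta$. We require this to be at most $\frac12$. Then, by (6), the event $F=\{K<\tau<\sigma\}$ has $\mathbb P(F)\ge a/4$. Note that $F$ is determined by the data up to time $\tau$.

On $F$, the set $B_L\setminus G_{I,\tau-1}$ has posterior probability at least $c/2$ at time $\tau-1$, and hence at least $cp_{\min}/2$ at time $\tau$. The set $B_L\cap G_{I,\tau}$ has posterior probability at least $1-3c/2>\frac12$ at time $\tau$. Drawing $\theta'$ from $\Pi_\tau$, we obtain

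$$\mathbb P\big(F,\ \theta\in B_L\setminus G_{I,\tau-1},\ \theta'\in B_L\cap G_{I,\tau}\big)\ge\frac{cp_{\min}}{16}\,a.\tag{7}$$

### 2.4. Upper bound: the two ways of being wrong

Write $\theta=(i,y,s)$ and $\theta'=(I,y',s')$, and split the event in (7) into two parts.

First, suppose that $s\sqrt{\tau-1}\ge R$. Then $i\ne I$, so $g_I(p_{\theta'})-g_I(p_\theta)=s'+s/2$. Hence $d(p_\theta,p_{\theta'})\ge\kappa(s+s')$ for a constant $\kappa>0$. It follows that $d(\hat p_\tau,p_\theta)\ge\kappa s$ or $d(\hat p_\tau,p_{\theta'})\ge\kappa s'$. But $\tau\ge R^2/s^2$ and $\tau\ge R^2/s'^2$. By (3), this part has probability at most $2^{|U|+1}e^{-\kappa^2R^2/2}\,\Pi(B_L)$.

Second, suppose that $s\sqrt{\tau-1}<R$. Then some resolution has posterior probability above $1-c$ at a time between $K_0$ and $1+R^2/s^2$. By (2) and (4), this part has probability at most $e^{C(1+R^2)}\sqrt\eta\;\Pi(B_L)$.

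Combining these bounds with (5) and (7), and dividing by $a$, gives

$$\frac{cp_{\min}}{16}\le L^M\Big(2^{|U|+1}e^{-\kappa^2R^2/2}+e^{C(1+R^2)}\sqrt\eta\Big).$$

This is false if we take $R$ large and then $\eta$ small. For that $\eta$, statement (2) fails for every $V$ and $K_0$.

### 2.5. Completing the argument

The function $y\mapsto\mathbb P_y(E_K)$ is an increasing limit of continuous functions. So the set $\{y:\mathbb P_y(E_K)>\eta\}$ is open, and we have just shown that it is dense in $N$. For $y$ in the intersection of these sets over $K$, the event $\bigcap_KE_K$ has probability at least $\eta$. This event is unchanged by permuting finitely many observations, so it has probability 1 by the Hewitt–Savage zero–one law.

Cover $Y$ by the interiors of countably many balls $N$, and let $c$ tend to zero along a sequence. For a residual set of $y$, we obtain $\max_i\limsup_k\Pi_k(i)=1$ almost surely. Each $\limsup_k\Pi_k(i)$ is almost surely constant, by the same zero–one law. This proves (a).

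For (b), use (a) to choose $K'$ such that, with $\mathbb P_y$-probability greater than $1-\epsilon$, we have $\Pi_k(i)>1-\epsilon$ for some $k\in[K,K']$. The probability of this event under $(j,y,s)$ is continuous at $s=0$. $\square$

**Remark.** For their priors, Steel and Matsen (2007) show that strong false support has probability bounded away from zero at *each* large $k$. That form of the paradox is false for general priors.

To see this, take three taxa, a clock and the two-state symmetric model. Let the three trees be equally likely and the root height $y$ be uniform on $(1,2)$. Let $s\in(0,1)$ be independent of these, with distribution function $\Phi(x)=1/\log\log(1/x)$ near zero. Let $\mu$ be the law of the data on a star tree with uniform $y$, and divide each marginal likelihood by the $\mu$-probability of the data. There are three contributions.

- The values $s\le k^{-2}$ contribute $(1+O(1/k))\Phi(k^{-2})$.
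- The values $k^{-2}<s\le k^{-1/4}$ contribute a term with $\mu$-expectation $\Phi(k^{-1/4})-\Phi(k^{-2})=o(\Phi(k^{-2}))$.
- With $\mu$-probability tending to 1, $\hat p_k$ is within $k^{-1/3}$ of a star distribution. On that event, the larger values contribute a term with expectation $O(e^{-\sqrt k/C})$, by (3).

Thus the posterior tends to $(\frac13,\frac13,\frac13)$ in $\mu$-probability. Theorem 1 shows that even this prior only makes the episodes of false support rarer.

## 3. Priors that allow degenerate trees

### 3.1. Controlling false clades in gene trees and species trees

Now let $A$ be any set of trees on $n$ taxa, resolved or not. By a *clade* we mean a non-trivial cluster, or a non-trivial split in the unrooted case. Let $j(T)$ be the number of clades of $T$.

We allow any model with i.i.d. observations in a finite set $U$. Let $M_T$ be the *closure* of the set of distributions that $T$ can generate, so that edge lengths $0$ and $\infty$ are admitted. A prior is now a probability measure on the compact space $\Omega=\{(T,p):T\in A,\ p\in M_T\}$. The *support* of a clade is the posterior probability of the trees that contain it.

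**Theorem 3.** *Let $q\in(0,1)$ and $\epsilon>0$, and let $\nu$ be a prior that is positive on every non-empty open subset of $\Omega$. There is a prior $\Pi$, bounded below by a positive multiple of $\nu$, such that the following hold for data generated by any $(T,p)\in\Omega$.*

*(a) The expected number of clades not in $T$ whose support exceeds $q$ for at least one $k$ is at most*
$$\frac{1-q}{q}\,j(T)+\epsilon.$$

*(b) Almost surely, $\Pi_k(T')\to0$ for every $T'$ with $p\notin M_{T'}$.*

*Proof.* We use the following inequality of Fan (1972). Let $\mathcal P$ be a non-empty compact convex subset of a Hausdorff topological vector space. Let $f:\mathcal P\times\mathcal P\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second. Then some $\Lambda\in\mathcal P$ satisfies $\sup_{\Lambda'}f(\Lambda,\Lambda')\le\sup_{\Lambda'}f(\Lambda',\Lambda')$.

Let $\mathcal P$ be the set of all priors, with the weak topology. Put $\alpha=(1-q)/q$, and define $\lambda\in(0,1)$ by $\lambda\alpha n=(1-\lambda)\epsilon$. For $\Lambda\in\mathcal P$, let $\Pi^\Lambda=(1-\lambda)\Lambda+\lambda\nu$. Let $e(\Lambda;T,p)$ be the expectation in (a) when the prior is $\Pi^\Lambda$, and set

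$$f(\Lambda,\Lambda')=\int\big(e(\Lambda;T,p)-\alpha j(T)\big)\,d\Lambda'(T,p).$$

This is bounded, and affine in $\Lambda'$. A finite data sequence that is possible under $p$ has positive marginal probability under $\nu$. So the support it gives to a clade is continuous in $\Lambda$. The indicator that this support ever exceeds $q$ is then lower semicontinuous in $\Lambda$, and so is $f$, by Fatou's lemma.

To bound $f(\Lambda,\Lambda)$ we use the classical fact that posterior probabilities remain valid under optional stopping, on average over the prior (see Hendriksen et al., 2021). Draw $(T,p)$ from $\Pi^\Lambda$. Let $\tau$ be the first time at which the support $S_k$ of a given clade $X$ exceeds $q$. Then

$$\mathbb P(\tau<\infty,\ X\notin T)=\mathbb E[1-S_\tau;\ \tau<\infty]\le\alpha\,\mathbb E[S_\tau;\ \tau<\infty]\le\alpha\,\mathbb P(X\in T).$$

Summing over $X$ gives $f(\Lambda,\Pi^\Lambda)\le0$. Since $f(\Lambda,\nu)\ge-\alpha n$, it follows that $f(\Lambda,\Lambda)\le\epsilon$. Take the $\Lambda$ provided by Fan's inequality and let $\Lambda'$ be a point mass. This proves (a) for $\Pi=\Pi^\Lambda$.

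For (b), the likelihood of $p'$ is proportional to $\exp(-k\,\mathrm{KL}(\hat p_k\|p'))$. Let $\delta=d(p,M_{T'})>0$. Almost surely, for large $k$, this expression is at most $e^{-k\delta^2/3}$ on $M_{T'}$, by Pinsker's inequality. It is at least $e^{-k\delta^2/6}$ on a fixed neighbourhood of $p$, which has positive prior probability. $\square$

For example, take four taxa, let $A$ include the star, and let $q=0.95$. On every resolved tree, the probability that a wrong resolution ever exceeds 95% support is at most $\frac1{19}+\epsilon$. On every star tree, however long its branches, the probability that any resolution does so is at most $\epsilon$. For each prior covered by Theorem 1, both of these probabilities have supremum 1.

Part (b) gives consistency on resolved trees, provided that $p\in M_{T'}$ only when $T'$ contains every clade of the generating tree. For gene trees with finite positive edge lengths under the GTR model, this follows from (1) and its rooted analogue.

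The same holds for species trees under the multispecies coalescent with a clock, a reversible substitution model and i.i.d. positive gene rates. Here one observation is the alignment of a locus of fixed length. Thus $k$ counts loci, because the sites of one locus share a gene tree. Following Steel (2013), let $m_{ab}$ be the probability that taxa $a$ and $b$ agree at a site. If the generating tree displays $ab|c$ with positive edge length, then $m_{ab}>m_{ac}$. If $T'$ does not display $ab|c$, then $m_{ab}\le m_{ac}$ for all its parameter values, and hence throughout $M_{T'}$.

### 3.2. An explicit prior for bounded branch lengths

Fix an irreducible reversible rate matrix, with any scaling, and a number $b\in(0,1)$. Consider all unrooted trees on $n$ taxa, resolved or not, with pendant lengths in $[b,1]$ and interior lengths in $(0,1]$. Let $\nu$ give each topology positive weight and a branch-length density that is bounded above and away from zero.

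For a tree $\theta$ with $j\ge1$ interior edges, the shortest of which has length $t(\theta)$, put

$$w(\theta)=(\zeta\,t(\theta))^{\gamma_j},\qquad\gamma_j=\Gamma(1-\beta^j).$$

For the star, put $w=1$ and $\gamma_0=0$.

**Theorem 4.** *For each $\epsilon>0$, the constants $\beta,\zeta\in(0,1)$ and $\Gamma>0$ can be chosen so that the prior proportional to $w\,d\nu$ has the following properties, for every generating tree $\theta_0$.*

*(a) With probability at least $1-\epsilon$, simultaneously for all $k$, the trees containing a false split have total posterior probability at most $\epsilon/(k+1)$.*

*(b) The posterior probability of the true topology, resolved or not, tends to 1 almost surely.*

*Proof.* Regard a tree as its vector of split lengths, with the maximum norm. Pattern probabilities are bounded away from zero. The distance $d(p_\theta,p_{\theta'})$ is bounded above and below by constant multiples of $|\theta-\theta'|$. The upper bound follows by changing one edge at a time, and the lower bound follows from (1).

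By (3), there is a $B_0$ such that $k\,d(\hat p_k,p_{\theta_0})^2\le B_0\log(k+1)$ holds for all $k\ge1$ with probability at least $1-\epsilon$, and for all large $k$ almost surely. When it holds, the normalized likelihood $\ell(\theta)=\exp(-k\,\mathrm{KL}(\hat p_k\|p_\theta))$ satisfies

$$(k+1)^{-B}e^{-C_1k|\theta-\theta_0|^2}\le\ell(\theta)\le(k+1)^Be^{-c_1k|\theta-\theta_0|^2},\tag{8}$$

for positive constants $B$ and $c_1\le C_1$. For $k=0$ we take $\ell=1$. Set $\beta=c_1/(6C_1)$ and $\Gamma=(2n+4B+2)\beta^{-n}$.

Let $Z=\int w\ell\,d\nu$ and $0<r\le1$. Take a set of at most $i$ interior splits of $\theta_0$ that includes all those longer than $r$. Consider the trees within distance $r$ of $\theta_0$ that have exactly these interior splits, each of length at least $r/2$. They have $\nu$-measure at least $c_2r^{2n}$ for a constant $c_2>0$, so

$$Z\ge c_2(k+1)^{-B}r^{2n}(\zeta r/2)^{\gamma_i}e^{-C_1kr^2}.\tag{9}$$

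Suppose that $\theta$ has $j$ interior splits, at least one of them false, and put $\rho=|\theta-\theta_0|\le1$. The false split has length at most $\rho$, so $w(\theta)\le(\zeta\rho)^{\gamma_j}$. We apply (9) twice:

- with all the true splits and $r=\sqrt\beta\,\rho$, replacing $\gamma_i$ by $\Gamma$;
- with the splits common to $\theta$ and $\theta_0$, and with $i=j-1$ and $r=\rho$.

Take the geometric mean of the two bounds, with weights $1-2\beta$ and $2\beta$. We have
$$(1-2\beta)\Gamma+2\beta\gamma_{j-1}=\gamma_j-\Gamma\beta^j,\qquad\big((1-2\beta)\beta+2\beta\big)C_1\le c_1/2.$$
Together with (8), this gives

$$\frac{w(\theta)\ell(\theta)}Z\le C_2(k+1)^{2B}\rho^{-2n}(\zeta\rho)^{\Gamma\beta^j}e^{-c_1k\rho^2/2}\le\frac{C_2\zeta}{k+1}\big((k+1)\rho^2\big)^{2B+1}e^{-c_1k\rho^2/2}\le\frac{C_3\zeta}{k+1}.$$

Here $C_2$ and $C_3$ do not depend on $\zeta$, $k$, $\theta$ or $\theta_0$. Integrating against $\nu$ and taking $\zeta\le\epsilon/C_3$ proves (a).

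For (b), the bound just obtained holds almost surely for large $k$, so it remains to treat trees that omit a true split. Taking $r=(k+1)^{-1/2}$ in (9) shows that $Z$ decays at most polynomially. By (8), the likelihood of these trees is uniformly exponentially small. $\square$

## 4. Concluding comments

Theorem 1(b) is compatible with consistency on resolved trees, because the false support is eventually withdrawn. However, no threshold below 1 and no minimum sequence length will exclude such support uniformly. Part (a) also bears on consensus trees. On the unresolved trees it describes, the tree formed from the clades with support above a fixed threshold in $[\frac12,1)$ almost surely fails to converge to the generating tree. Under the prior of Theorem 4 it converges almost surely, for every tree in the stated range.

Theorem 3 shows that excessive support for grouping long branches is not a necessary consequence of integrating over branch lengths. It is an existence result, whereas Theorem 4 is explicit but needs bounded branch lengths and has very large constants. It would be useful to find a practical prior with the guarantee of Theorem 3. All of our results assume that the model is correctly specified.

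## Appendix: Proof of Lemma 2

Let $R$ be a large constant, to be chosen in terms of the model, $N$ and $c$. It is unrelated to the $R$ of Section 2.3. The constants $C$ below do not depend on $R$, $V$ or $k$.

Shrinking $V$ preserves (2), so we may assume that its radius $r$ is at most $1/R$. Let $z_0$ be its centre, and let $V_t$ be the closed concentric ball of radius $tr$. Put $W=\{(i,y,s):y\in V,\ 0<s<r\}$. By (S2) and compactness, there is a $\delta>0$ such that $d(p_\theta,p_y)\ge\delta$ whenever $\theta\notin W$ and $y\in V_{1/2}$. Let $\gamma=\min\{\delta^2,r^2\}/16$.

Let $k$ be a power of 4, and put $\rho=k^{-1/2}$. For each $i$, the grid of side $\rho$ in the coordinates $(y,s)$ divides $W$ into *cells*. Define

$$h_k(z)=-\log\max_{\text{cells }D}\int_De^{-k\,\mathrm{KL}(p_z\|p_\theta)}\,d\Pi(\theta)\ \ge0.$$

**Claim.** *There is an $\eta_1>0$, independent of $V$ and $K_0$, for which the following holds if $\eta<\eta_1$ and $k$ is large. Suppose that $z\in V_{1/4}$ and $h:=h_k(z)\le\gamma k$. Then there are a point $z'$ with $|z'-z|\le C\sqrt{h/k}$, and a cell of prior probability at least $e^{-h}$ on which $d(p_\theta,p_{z'})\le C\rho$.*

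*The claim implies the lemma.* This cell splits into at most $2^{m+1}$ cells of side $\rho/2$, and $\mathrm{KL}(p_{z'}\|p_\theta)\le C\rho^2$ on each. Hence $h_{4k}(z')\le h+C_0$, for a constant $C_0>0$ that depends only on the model and $N$.

The number of cells is polynomial in $k$, so (S4) gives $h_k(z_0)=o(k)$. Start from a large $k_0$, put $h_0=h_{k_0}(z_0)$, and apply the claim with $k_l=4^lk_0$ for $l=0,1,\ldots$. This gives points $z_l$ with

$$h_{k_l}(z_l)\le h_0+C_0l,\qquad|z_{l+1}-z_l|\le C2^{-l}\sqrt{(h_0+C_0l)/k_0}.$$

If $k_0$ is large, these bounds keep the hypotheses of the claim valid at every step, and $z_l$ converges to a point $y_\infty\in V_{1/4}$. A ball of radius $O(2^{-l}\sqrt l)$ about $p_{y_\infty}$ then has prior probability at least $e^{-h_0-C_0l}$. The lemma follows with $M=2C_0$.

*Proof of the claim.* Define

$$\phi(y,\theta)=\mathrm{KL}(p_y\|p_\theta)+|y-z|^2,\qquad\mathcal I(y,D)=\int_De^{-k\phi(y,\theta)}\,d\Pi(\theta).$$

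Let $(y^*,D^*)$ maximize $\mathcal I$ over $y\in V_1$ and all cells. The maximum $\mathcal I^*$ is at least $e^{-h}$. Thus $\Pi(D^*)\ge e^{-h}$, and some $\theta^*\in D^*$ has $\phi(y^*,\theta^*)\le h/k$. In particular $y^*\in V_{1/2}$.

Let $z'$ be the $y$-coordinate of $\theta^*$. Pinsker's inequality and (S2) give $|z'-z|\le C\sqrt{h/k}$. Let $s^*$ be the supremum of $s$ on $D^*$. If $s^*\le2\rho$, the claim holds with the cell $D^*$.

Suppose instead that $s^*>2\rho$, so that $s\ge s^*/2$ throughout $D^*$. Say that $D^*$ belongs to resolution 1. We will show that data from $p_{y^*}$ then contradict (2).

**Step 1: consequences of maximality.** Let $J(\theta)$ be the gradient of $\phi(\cdot,\theta)$ at $y^*$. It is a Lipschitz function of $p_\theta$, and $|J|\le Cr$ on $W$. Given a cell $D$, choose any $\theta_D\in D$ and write $J_D=J(\theta_D)$.

For a small constant $\lambda>0$, the point $y=y^*-\lambda J_D$ lies in $V$. Taylor's theorem gives, for all $\theta\in D$,

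$$\phi(y,\theta)-\phi(y^*,\theta)\le-\lambda|J_D|^2+C\lambda\rho|J_D|+C\lambda^2|J_D|^2\le-\tfrac\lambda2|J_D|^2+C\rho^2.$$

Since $\mathcal I(y,D)\le\mathcal I^*$, we deduce that

$$\mathcal I(y^*,D)\le C\,\mathcal I^*\exp\!\big(-\lambda|J_D|^2/(2\rho^2)\big).\tag{10}$$

Taking $D=D^*$ shows that $|J|\le C\rho$ on $D^*$.

On the boundary $s=0$, the derivative of $J$ with respect to $y$ is minus the Fisher information matrix at $y^*$, up to an error $O(r)$. By (S2), this matrix is positive definite, uniformly on $N$. So if $R$ is large, $J$ is bi-Lipschitz on $\{s=0,\ y\in V\}$. For any $\theta=(i,y,s)$ and $\theta'=(i',y',s')$ in $W$, it follows that

$$|y-y'|\le C\big(|J(\theta)|+|J(\theta')|+s+s'\big).\tag{11}$$

This has two consequences. For each integer $l\ge1$, at most $Cl^{m+1}$ cells contain a point with $|J|+s\le l\rho$. Also, taking $\theta'=\theta^*$, we have $d(p_\theta,p_{z'})\le C(|J(\theta)|+s+s^*)$ on $W$.

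**Step 2: a fluctuation towards resolution 1.** Let $v(u)=p_{z'}(u)\big(\partial_ug_1(p_{z'})-\bar g\big)$, where the constant $\bar g$ makes the entries of $v$ sum to zero. Since $g_1(p_{z'})=0$,

$$\langle v,\log p_\theta-\log p_{z'}\rangle=g_1(p_\theta)+O\big(d(p_\theta,p_{z'})^2\big).$$

Consider the event that $\hat p_k=p_{y^*}+\rho(Rv+\xi)$ for some vector $\xi$ with $|\xi|\le1$. The vector $v$ is bounded, and the central limit theorem holds uniformly for $y^*\in N$. So for large $k$, this event has $\mathbb P_{y^*}$-probability at least some $\eta_1>0$ that depends only on the model, $N$ and $R$.

On this event the likelihood is proportional to $\exp(-k\phi(y^*,\theta)+\psi(\theta))$, where

$$\psi(\theta)=\rho^{-1}\langle Rv+\xi,\ \log p_\theta-\log p_{z'}\rangle.$$

On $W$ we have $R\,d(p_\theta,p_{z'})\le CRr\le C$. Therefore

$$|\rho\,\psi(\theta)-Rg_1(p_\theta)|\le C\,d(p_\theta,p_{z'})\le C\big(|J(\theta)|+s+s^*\big).\tag{12}$$

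**Step 3: comparing the posterior weights.** On $D^*$ we have $g_1=s\ge s^*/2$. By (12), the weight of $D^*$ is at least $\mathcal I^*\exp((R/2-C)s^*/\rho)$.

On resolutions 2 and 3 we have $g_1=-s/2$. So if $R$ is large, (12) gives $\rho\psi(\theta)\le-s+C|J(\theta)|+Cs^*$ there. Let $s_D$ be the $s$-coordinate of $\theta_D$. By (10), the cells of these two resolutions have total weight at most

$$C\,\mathcal I^*e^{Cs^*/\rho}\sum_D\exp\Big(-\frac{\lambda|J_D|^2}{2\rho^2}+\frac{C|J_D|}\rho-\frac{s_D}\rho\Big)\le C\,\mathcal I^*e^{Cs^*/\rho}.$$

The last inequality uses the count of cells that follows (11). Since $s^*>2\rho$, we can fix $R$ so large that this total is less than $c/2$ times the weight of $D^*$.

Finally, consider the parameters outside $W$, and normalize the likelihood as $\exp(-k\,\mathrm{KL}(\hat p_k\|p_\theta))$. For large $k$ we have $d(\hat p_k,p_\theta)\ge\delta/2$ for all of them, so their total weight is at most $e^{-k\delta^2/8}$. In the same normalization, the weight of $D^*$ is at least $\mathcal I^*e^{-CR\sqrt k}\ge e^{-\gamma k-CR\sqrt k}$. As $\gamma\le\delta^2/16$, the ratio of the two weights is less than $c/2$ for large $k$.

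Thus $\Pi_k(1)>1-c$ on the event of Step 2. For large $k\ge K_0$ this gives $\mathbb P_{y^*}(E_{K_0})\ge\eta_1$, which contradicts (2) when $\eta<\eta_1$. $\square$
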